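\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vt}{\vartheta}
\newcommand{\fl}{\lfloor G/G_0\rfloor}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Volume Constraints and Sharp Rates for Overfitted\\ Gaussian Cluster-Weighted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraints on the eigen-decomposition of component covariance matrices are usually motivated by the number of parameters that they save. Here, they are shown to change the exponent of the rate of convergence. Suppose that $G$ components are fitted to $N$ observations from a $G_0$-component member of one of the 196 parsimonious Gaussian cluster-weighted models, where $G>G_0$. The mixing distribution can be estimated at rate $N^{-1/(4k)}$ for an explicit integer $k$, and this rate is optimal over Hellinger neighbourhoods of radius $N^{-1/2}$. The integer $k$ is found for 144 models in every dimension, and for the other 52 when both the number of responses and the number of covariates exceed $G-G_0$; for optimality under the VEV structure, the true eigenvalues are assumed distinct. Without constraints, $k=G-G_0+1$. Equal volumes alone, with shapes, orientations, and regression coefficients left free, give $k=\fl$. In the equal-volume models, maximum likelihood attains the rate up to a logarithmic factor, with no penalty and no bound on any parameter. The same integer determines the sample size needed to detect additional components.
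\end{abstract}

\section{Introduction}\label{sec:intro}

Much of applied model-based clustering rests on the fourteen Gaussian parsimonious clustering models \citep[GPCMs;][]{BR,CG}, in which the volumes, shapes, and orientations of the components are either shared or free. The cluster-weighted model \citep[CWM;][]{Ger,IMV} adds a regression structure to each component. \citet{Dang} combined the two ideas by decomposing the covariance matrices of the covariates and of a multivariate response separately. The resulting eMCWM family has 196 members, and each is fitted over a range of values of the number of components $G$. Many of these fits therefore have more components than the true number $G_0$. \citet{Dang} gave a condition for identifiability and reported spurious clusters in overfitted models. What the constraints achieve, beyond a smaller parameter count, was assessed numerically.

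Overfitted mixtures converge slowly. Under strong identifiability, the mixing distribution is estimated at the pointwise rate $N^{-1/4}$ \citep{Chen,Ng}; see \citet{HK} for the distinction between pointwise and uniform rates, and \citet{Do} for regression mixtures. Gaussian mixtures with free means and covariances are not strongly identifiable. For them, on a compact parameter space, \citet{HN} obtained the rate $N^{-1/(2\bar r)}$ up to a logarithmic factor, where $\bar r$ is defined by a system of polynomial equations and equals 4 and 6 for one and two surplus components. \citet{NNNH} carried this analysis over to unconstrained Gaussian CWMs with a univariate response.

Results are also available when the whole covariance matrix is shared. \citet{WY} found the minimax rate $N^{-1/(4G)}$ for univariate mixtures with an unknown common variance. \citet{Dw} showed that a symmetric two-component spherical fit to a single Gaussian converges at rate $N^{-1/8}$ in one dimension and $N^{-1/4}$ in higher dimensions. Testing and selection of the order are treated by \citet{KS} and \citet{LZ}. These results do not cover structures that share only part of the decomposition, and such structures make up most of the GPCM and eMCWM families.

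In this paper, the exponent is determined for these structures. Each structure is given an integer index, the index $k$ of a CWM is the larger of the indices of its two structures, and the rate is $N^{-1/(4k)}$. Optimality refers to Hellinger neighbourhoods of radius $N^{-1/2}$. A dimension condition is needed for 52 of the 196 models, and the lower bound for VEV needs distinct eigenvalues. The main finding is that equality of volumes, which is one scalar constraint per matrix, reduces $k$ from $G-G_0+1$ to $\fl$. In particular, it restores the rate $N^{-1/4}$ whenever $G<2G_0$. Sharing the shape and the orientation as well brings no further improvement, whereas sharing only the shape, or only the orientation, brings none at all.

Sections~\ref{sec:cwm} and~\ref{sec:pars} introduce the models and the index. Section~\ref{sec:id} contains the main result, which is a sharp quantitative form of identifiability. Its consequences for estimation and model selection are drawn in Section~\ref{sec:inf} and illustrated in Section~\ref{sec:ill}. Limitations are discussed in Section~\ref{sec:disc}, and the proofs are collected in the Appendix.

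\section{Cluster-weighted models}\label{sec:cwm}

Let the covariates $X$ and the responses $Y$ take values in $\R^p$ and $\R^d$, and put $r=p+d$. A Gaussian CWM has density
\begin{equation}\label{eq:cwm}
f_\vt(x,y)=\sum_{g=1}^G\pi_g\,\phi_d(y\mid B_g'x^*,\Sigma_{Yg})\,\phi_p(x\mid\mu_g,\Sigma_{Xg}),
\end{equation}
where $x^*=(1,x')'$, $B_g\in\R^{(1+p)\times d}$, and $\phi_q$ is the $q$-variate Gaussian density. The parameter $\vt$ consists of the weights $\pi_g$ and the components $\psi_g=(\mu_g,\Sigma_{Xg},B_g,\Sigma_{Yg})$.

Parameters with different numbers of components are compared through the Wasserstein distance between their mixing distributions \citep{Ng}. The parameter space is unbounded here, so the cost is truncated:
\[
W(\vt,\tilde\vt)^2=\min_{\gamma}\sum_{g,h}\gamma_{gh}\min\{1,\|\psi_g-\tilde\psi_h\|^2\}.
\]
The minimum is over non-negative matrices $\gamma$ with row sums $\pi_g$ and column sums $\tilde\pi_h$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm.

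Two distances between distributions are used. One is the Hellinger distance $d_H(f,\tilde f)=\|f^{1/2}-\tilde f^{1/2}\|_2$. The other is
\[
D(P,\tilde P)^2=\int\{(P-\tilde P)*\varphi\}^2(z)\,\varphi(z)\,dz,
\]
where $\varphi$ is the standard Gaussian density on $\R^r$ and densities are identified with their laws. Let $P_N$ be the empirical distribution of $N$ independent observations from $f$. Because $0\le\varphi\le1$,
\begin{equation}\label{eq:D}
D(f,\tilde f)\le\|f-\tilde f\|_1\le2d_H(f,\tilde f),\qquad \EE\,D(P_N,f)^2\le1/N.
\end{equation}

\section{Parsimonious Models}\label{sec:pars}

Write a $q\times q$ covariance matrix as $\Sigma_g=\lambda_g\Gamma_g\Delta_g\Gamma_g'$. The volume is $\lambda_g=|\Sigma_g|^{1/q}$, the shape $\Delta_g$ is diagonal with unit determinant, and the orientation $\Gamma_g$ is orthogonal. The three letters in the name of a structure say whether volume, shape, and orientation are equal across components (E), variable (V), or the identity (I). The results below hold whether or not the entries of $\Delta_g$ are required to decrease.

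Following \citet{Dang}, a model is named by the structure of the $\Sigma_{Yg}$ and then that of the $\Sigma_{Xg}$. These two sets of matrices are called the response block ($q=d$) and the covariate block ($q=p$). The 49 models in which both names begin with E are called \emph{equal-volume} models.

For a given model, $\Theta_G$ denotes the set of all parameters in \eqref{eq:cwm} that obey its constraints. Zero weights and repeated components are allowed, and no bounds are imposed. The subset with positive weights and distinct components is $\Theta_G^\circ$. Throughout, $1\le G_0<G$ are fixed, the true parameter $\vt_0$ lies in $\Theta_{G_0}^\circ$, and $f_0=f_{\vt_0}$. Distinct true components may share their covariate distribution or their regression.

\begin{table}[ht]
\caption{The index of each covariance structure in a block of dimension $q$.}\label{tab:index}
\medskip
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lll}
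\hline
Structure & Index & Dimension requirement\\
\hline
VVI, VVE, VEV, VVV & $G-G_0+1$ & none\\
EEI, EVI, EEE, EVE, EEV, EVV & $\fl$ & none\\
VEI, VEE & $\fl$ & $q>G-G_0$\\
VII & $1$ & $q>G-G_0$\\
EII & $1$ & $q\ge\fl$\\
\hline
\end{tabular*}
\end{table}

The \emph{index} $k$ of a model is the larger of the indices of its two structures in Table~\ref{tab:index}. Note that $1\le\fl\le G-G_0+1$. The first condition below is used for upper bounds and the second for lower bounds.
\begin{itemize}
\item[(D)] At least one of the following holds: (i) one of the two structures is in the first row of Table~\ref{tab:index}; (ii) the model is an equal-volume model other than EII-EII; (iii) both blocks meet their dimension requirements.
\item[(S)] In any block with structure VEV, the true shape matrix has distinct diagonal entries.
\end{itemize}
Cases (i) and (ii) cover $96+48=144$ models for all $p$, $d$, $G_0$, and $G$. Case (iii) covers all 196 models when $\min\{p,d\}>G-G_0$. In a block of dimension one, every structure coincides with EEE or VVV and should be read as such.

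\section{Identifiability}\label{sec:id}

Identifiability states that equal densities have equal mixing distributions. Theorem~\ref{thm:main} states how close the mixing distributions must be when the densities are close.

\begin{Thm}\label{thm:main}
Consider any model of the eMCWM family, and let $k$ be its index.
\begin{itemize}
\item[(a)] Assume {\rm(D)}. For every compact $\cK\subset\Theta_{G_0}^\circ$, there is a constant $C$ such that
\begin{equation}\label{eq:main}
W(\vt,\vt_0)^{2k}\le C\,D(f_\vt,f_{\vt_0})\qquad\text{for all }\vt\in\Theta_G,\ \vt_0\in\cK.
\end{equation}
Without {\rm(D)}, the inequality holds with $G-G_0+1$ in place of $k$, and for EII-EII it holds with $\fl$ in place of $k$.
\item[(b)] Assume that $\vt_0\in\Theta_{G_0}^\circ$ satisfies {\rm(S)}. There are constants $c,C>0$ and, for all small $\epsilon>0$, parameters $\vt_\epsilon\in\Theta_G$ such that $d_H(f_{\vt_\epsilon},f_0)\le C\epsilon^{2k}$, while $W(\vt_\epsilon,\tilde\vt)\ge c\epsilon$ for every parameter $\tilde\vt$ with $G_0$ components.
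\end{itemize}
Hence, under {\rm(D)} and {\rm(S)}, the smallest exponent for which \eqref{eq:main} holds at $\vt_0$ is $2k$.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The reason for the value $\fl$ is as follows. A Gaussian component can be imitated to order $\epsilon^{2m}$ by $m$ narrower components spread over a distance of order $\epsilon$. In the unconstrained model, every surplus component can be spent on one cluster, so that $m=G-G_0+1$. However, the imitation always costs volume. Identity \eqref{eq:volume} in the Appendix shows that the loss of log-volume is proportional to the average Kullback--Leibler divergence of the pieces from the original, whatever their shapes. With a common volume, one cluster can therefore be spread only if every cluster is spread by the same amount. The cluster that receives the fewest components, at most $\fl$, then reveals the difference.

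The proofs also apply when the response block is omitted. Table~\ref{tab:index} thus gives the exponents of the fourteen GPCMs as well, under its dimension requirements and (S).

\section{Inference}\label{sec:inf}

\subsection{Parameter Estimation}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,N$, be independent observations, and let $l(\vt)=\sum_i\log f_\vt(Z_i)$. If either block has variable volume, then $l$ is unbounded: one component can be centred on an observation and its volume sent to zero \citep{Day}. Consistency is usually recovered by bounding eigenvalue ratios \citep{Hath,CH} or by a penalty \citep{CT}. Equal volumes do not bound eigenvalue ratios, because shapes and slopes may diverge. Nevertheless, they are enough.

\begin{Thm}\label{thm:mle}
Let the observations have density $f_0$.
\begin{itemize}
\item[(a)] In an equal-volume model, $l$ is almost surely bounded above on $\Theta_G$ when $N>G(p+d)$.
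\item[(b)] In an equal-volume model satisfying {\rm(D)}, there is a constant $C$ such that, almost surely for all large $N$, every $\vt\in\Theta_G$ with $l(\vt)\ge l(\vt_0)-1$ satisfies
\[
W(\vt,\vt_0)\le C\left(\frac{\log^3N}{N}\right)^{1/(4k)}.
\]
\item[(c)] In any model satisfying {\rm(D)}, the conclusion of {\rm(b)} holds among parameters whose volumes are at least a fixed positive constant.
\end{itemize}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:mle}.
\end{proof}

Part (b) applies to any parameter within one unit of the supremum of $l$, so the supremum need not be attained. The logarithmic factor is avoided by a minimum distance estimator. Let $\tilde\vt_N$ be chosen from a fixed countable dense subset of $\Theta_G$ so that $D(f_{\tilde\vt_N},P_N)\le\inf_{\Theta_G}D(f_\vt,P_N)+1/N$. This estimator uses neither $\vt_0$ nor $G_0$.

\begin{Thm}\label{thm:minimax}
Assume {\rm(D)} and {\rm(S)}, and let $\mathcal N_N=\{\vt\in\Theta_G:d_H(f_\vt,f_0)\le N^{-1/2}\}$. There are constants $c,C>0$ such that, for all large $N$,
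\[
cN^{-1/(4k)}\le\inf_{\hat\vt}\sup_{\vt\in\mathcal N_N}\EE_\vt W(\hat\vt,\vt)\le\sup_{\vt\in\mathcal N_N}\EE_\vt W(\tilde\vt_N,\vt)\le CN^{-1/(4k)},
\]
where the infimum is over all estimators.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\subsection{Model Selection}

The index also governs the detection of additional components. For a compact $\cK\subset\Theta_{G_0}^\circ$, consider testing
\[
\vt\in\cK\qquad\text{against}\qquad\vt\in\Theta_G\ \text{ with }\ \inf_{\vt_0\in\cK}W(\vt,\vt_0)\ge\epsilon.
\]
Let $N(\epsilon)$ be the smallest sample size at which some test has both worst-case error probabilities at most $1/4$.

\begin{Thm}\label{thm:test}
Assume {\rm(D)}, and assume that some point of $\cK$ satisfies {\rm(S)}. There are constants $c,C>0$ such that $c\epsilon^{-4k}\le N(\epsilon)\le C\epsilon^{-4k}$ for all small $\epsilon$. The lower bound remains valid if the alternatives must be at distance at least $\epsilon$ from every $G_0$-component CWM.
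\end{Thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Any rule for choosing the number of components defines such a test. The lower bound therefore applies to all information criteria.

\section{Illustrations}\label{sec:ill}

For the crabs data, \citet{Dang} used $d=3$ responses and $p=2$ covariates, fitted up to nine components, and selected a four-component EEE-EVE model. Table~\ref{tab:ill} gives the rates for these dimensions when $G_0=4$ and the true parameter belongs to the fitted model. An EII-EII parameter belongs to all four models shown, so the rows can be compared at a common distribution.

\begin{table}[ht]
\caption{Rates for $G_0=4$, $d=3$, and $p=2$, with the number of free parameters at $G=7$.}\label{tab:ill}
\medskip
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lrlll}
\hline
Model & Parameters & $G=5$ & $G=7$ & $G=9$\\
\hline
EEE-EVE & 98 & $N^{-1/4}$ & $N^{-1/4}$ & $N^{-1/8}$\\
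EVV-EVV & 134 & $N^{-1/4}$ & $N^{-1/4}$ & $N^{-1/8}$\\
EII-VVI & 98 & $N^{-1/8}$ & $N^{-1/16}$ & $N^{-1/24}$\\
VVV-VVV & 146 & $N^{-1/8}$ & $N^{-1/16}$ & $N^{-1/24}$\\
\hline
\end{tabular*}
\end{table}

The parameter count does not predict the rate. At $G=7$, the models EEE-EVE and EII-VVI have the same count, yet $N(\epsilon)$ is of order $\epsilon^{-4}$ for the first and $\epsilon^{-16}$ for the second. The much larger EVV-EVV model has the faster rate. The models that \citet{Dang} selected for the athletes and iris data, VVI-VVE and VEV-VEV, both have the same index as VVV-VVV.

\section{Discussion}\label{sec:disc}

Under (D) and (S), the exact cost of overfitting has been found for the eMCWM family. Equality of volumes has a special role. When it holds in both blocks, it bounds the likelihood, makes unrestricted maximum likelihood consistent, and gives the same exponent as a common covariance matrix. The true parameter is assumed to satisfy the constraints, so the bias caused by imposing them wrongly is not addressed.

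The rates are those at $\vt_0$ and in its shrinking neighbourhoods. Over a fixed neighbourhood, minimax rates can be slower \citep{HK}, and they are not determined here. Theorem~\ref{thm:mle} concerns parameters of high likelihood and does not assert that the EM algorithm finds them.

The exact exponent is left open when (D) or (S) fails. The dimension requirements cannot simply be removed. Let $\xi$ be uniform on the $q+1$ vertices of a regular simplex, with zero mean and identity covariance. Replacing $\mathrm N(\mu,\Sigma)$ by the mixture of $\mathrm N(\mu+\epsilon\Sigma^{1/2}\xi,(1-\epsilon^2)\Sigma)$ changes the density by $O(\epsilon^3)$ in Hellinger distance, by the expansion in Appendix~\ref{app:sharp} applied to each coordinate. The index 1 therefore fails for VII when $G-G_0\ge q$, and for EII when $\fl>q$. Any positive cubature formula for the Gaussian law can be used in the same way, which connects the remaining cases with the problem of minimal cubature.

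\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Three known facts are used.
\begin{itemize}
\item[(F1)] \emph{Curve selection} \citep{Loj}. Suppose that a set $E$ is defined near a point $e$ of its closure by finitely many real-analytic inequalities. Then there is a real-analytic curve $\gamma$ with $\gamma(0)=e$ and $\gamma(\tau)\in E$ for all small $\tau>0$.
\item[(F2)] Distinct non-singular Gaussian densities are linearly independent over the polynomials. Indeed, on a generic line, the non-zero coefficients remain non-zero and the differences between the exponents are non-constant, so one term dominates at infinity.
\item[(F3)] A non-zero linear combination of $m+1$ univariate Gaussian densities with distinct variances has at most $2m$ zeros \citep{KMV}. A bound on the number of sign changes is preserved under pointwise limits. Hence, any linear combination of $m+1$ such densities, with distinct variances or not, has at most $2m$ sign changes, and so does any pointwise limit of such combinations.
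\end{itemize}
When the weight, mean, and non-singular covariance of a Gaussian term depend analytically on $\tau$, each Taylor coefficient at $\tau=0$ is a polynomial times the Gaussian density at $\tau=0$. By dominated convergence, taking these coefficients commutes with the integrals used below.

\subsection{Separation of the clusters}

Suppose that \eqref{eq:main} fails. Then there are sequences $\vt\in\Theta_G$ and $\vt_0\in\cK$ along which $W(\vt,\vt_0)>0$ and
\begin{equation}\label{eq:contra}
\delta:=D(f_\vt,f_{\vt_0})=o\{W(\vt,\vt_0)^{2k}\}.
\end{equation}
The sequence index is suppressed, and all limits and order symbols refer to it. Because $W\le1$, we have $\delta\to0$.

Each component is a Gaussian density $f_g$ on $\R^r$, and the map from $\psi_g$ to its mean and covariance $(\zeta_g,S_g)$ is a homeomorphism. A superscript $0$ marks the corresponding quantities of $\vt_0$. Pass to a subsequence along which $\vt_0$ converges in $\cK$, every $\pi_g$ converges, and every $(\zeta_g,S_g)$ either converges or tends to infinity in norm. The limit of $S_g$ may be singular. Let $I_\infty$ contain the components that tend to infinity. For $h=1,\dots,G_0$, let $I_h$ contain those with the same limit as the $h$th true component. These sets are disjoint. Put
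\[
R_h=\sum_{g\in I_h}\pi_gf_g-\pi_h^0f_h^0.
\]

\begin{Lem}\label{lem:loc}
Let $L(R)=\iint x^\alpha R(x,y)\,dx\,dy$ or $L(R)=\int y^\alpha R(x_0,y)\,dy$, for a fixed multi-index $\alpha$ and a fixed $x_0\in\R^p$. Then $L(R_h)=O(\delta)$ for every $h$.
\end{Lem}

\begin{proof}
Let $\eta$ collect the weights, means, and covariances of the true components and of the fitted components outside $I_\infty$, and let $\eta_\infty$ be its limit. For all $\eta$ in a Euclidean neighbourhood of $\eta_\infty$, with no constraint on the weights, define
\[
F_\eta=\sum_{g\notin I_\infty}\pi_g\phi_r(\cdot\mid\zeta_g,S_g+I)-\sum_h\pi_h^0\phi_r(\cdot\mid\zeta_h^0,S_h^0+I),\qquad A(\eta)=\int F_\eta^2\varphi,
\]
and $b(\eta)=L(R_h)$. Both $A$ and $b$ are Gaussian integrals and are real-analytic in $\eta$. We claim that
\begin{equation}\label{eq:bA}
b(\eta)^2\le CA(\eta)\quad\text{near }\eta_\infty.
\end{equation}

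If not, $(\eta_\infty,0)$ is in the closure of $\{(\eta,u):A(\eta)<u\,b(\eta)^2\}$. By (F1), there is an analytic curve $\eta(\tau)$ starting at $\eta_\infty$ along which $b$ has a finite order of vanishing $\nu\ge0$ and $A=o(\tau^{2\nu})$. If the first non-zero Taylor coefficient of $F_{\eta(\tau)}$ has order $j$, then Fatou's lemma gives $\liminf_{\tau\downarrow0}\tau^{-2j}A(\eta(\tau))>0$. All coefficients of order at most $\nu$ therefore vanish.

Group the terms of $F_{\eta(\tau)}$ according to their Gaussian density at $\tau=0$. By (F2), the coefficients of order at most $\nu$ vanish in each group separately. One group is $R_h*\varphi$. Convolution with $\varphi$ is injective on $L^1$, so the same coefficients vanish for $R_h$, and hence for $b$. This contradicts the definition of $\nu$ and proves \eqref{eq:bA}.

Return to the sequence, and let $w_\infty=\sum_{g\in I_\infty}\pi_g$. For $g\in I_\infty$, the function $f_g*\varphi$ is bounded by one and tends to zero pointwise, so it tends to zero in $L^2(\varphi)$. Thus $A(\eta)^{1/2}\le\delta+o(1)w_\infty$. Both sets of weights sum to one, so \eqref{eq:bA}, applied to the total integrals, gives
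\[
w_\infty\le\sum_h\Bigl|\int R_h\Bigr|\le C\{\delta+o(1)w_\infty\}.
\]
It follows that $w_\infty=O(\delta)$ and $A(\eta)^{1/2}=O(\delta)$. Another application of \eqref{eq:bA} completes the proof.
\end{proof}

In particular, $\sum_{g\in I_h}\pi_g=\pi_h^0+O(\delta)$, so every $m_h=|I_h|$ is positive. Because $\sum_hm_h\le G$,
\begin{equation}\label{eq:count}
m_h\le G-G_0+1\ \text{ for all }h,\qquad m_{h_*}\le\fl\ \text{ for some }h_*.
\end{equation}

\subsection{One univariate cluster}

Define polynomials $T_j$ by $\exp(at+st^2/2)=\sum_{j\ge0}T_j(a,s)t^j$. The equations $e_j=0$ below are those of \citet{HN}, and the use of sign changes to limit moment matching is due to \citet{KMV}. The version needed here allows the weights to tend to zero.

\begin{Lem}\label{lem:uni}
For $i=1,\dots,m$, consider sequences $w_i\in[0,1]$ and $(a_i,s_i)\to(0,0)$. Put $\sigma_i=(a_i^2+|s_i|)^{1/2}$ and $e_j=\sum_iw_iT_j(a_i,s_i)-\mathbf 1\{j=0\}$. Then
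\[
\sum_iw_i\sigma_i^{2m}=O\Bigl(\max_{0\le j\le2m}|e_j|\Bigr).
\]
\end{Lem}

\begin{proof}
Otherwise, along a subsequence, $M=\sum_iw_i\sigma_i^{2m}$ is positive and $e_j=o(M)$ for $j\le2m$. We may assume that the ordering of the $\sigma_i$ is fixed and that every $w_i\sigma_i^{2m}/M$ converges. Among the indices for which this limit is positive, choose one with the largest $\sigma_i$, and label it 1. Let $J=\{i:\sigma_i\le\sigma_1\}$ and $\sigma=2\sigma_1$, and put $\tilde a_i=a_i/\sigma$ and $\tilde s_i=s_i/\sigma^2$.

By homogeneity, $T_j(\tilde a_i,\tilde s_i)=\sigma^{-j}T_j(a_i,s_i)$. For $i\notin J$ and $j\le2m$, the choice of the index 1 gives
\[
w_i|T_j(\tilde a_i,\tilde s_i)|\le Cw_i(\sigma_i/\sigma_1)^{2m}=o(w_1).
\]
Also, $\sigma^{-j}|e_j|\le\sigma^{-2m}|e_j|=o(w_1)$, because $\sigma\to0$. Consequently,
\[
\tilde e_j:=\sum_{i\in J}w_iT_j(\tilde a_i,\tilde s_i)-\mathbf 1\{j=0\}=o(w_1),\qquad 0\le j\le2m.
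\]
For $i\in J$ we have $\tilde a_i^2+|\tilde s_i|\le1/4$, with equality for $i=1$. Pass to a subsequence along which $(w_i,\tilde a_i,\tilde s_i)_{i\in J}$ converges.

Apply (F1), at this limit and $u=0$, to the set defined by $w_i\ge0$ for $i\in J$ and $\sum_{j\le2m}\tilde e_j^2<uw_1^2$. This gives an analytic curve along which the weights are non-negative, $w_1$ has a finite order $\nu$, and $\tilde e_j=o(\tau^\nu)$ for $j\le 2m$. Along it, define
\[
F_\tau=\sum_{i\in J}w_i\,\phi_1(\cdot\mid\tilde a_i,1+\tilde s_i)-\phi_1(\cdot\mid0,1).
\]
The moment generating function of $F_\tau$ is $e^{t^2/2}\sum_{j\ge0}\tilde e_jt^j$, so its moments of order at most $2m$ are $o(\tau^\nu)$.

Consider the terms of $F_\tau$ whose Gaussian density at $\tau=0$ equals that of term 1. This density is not standard, because $\tilde a_1^2+|\tilde s_1|=1/4$ at $\tau=0$. All these terms have non-negative weights, so their sum has a non-zero Taylor coefficient of order at most $\nu$. By (F2), so does $F_\tau$. Let $F^*$ be the first non-zero Taylor coefficient of $F_\tau$. Its moments of order at most $2m$ then vanish.

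On the other hand, $F^*$ is a pointwise limit of multiples of $F_\tau$, so it has at most $2m$ sign changes by (F3). There is thus a non-zero polynomial $Q$ of degree at most $2m$ with $QF^*\ge0$. Since $\int QF^*=0$, we obtain $F^*=0$, a contradiction.
\end{proof}

\subsection{The effect of the constraints}

\begin{Lem}\label{lem:block}
For each $h$, consider sequences of non-negative weights $w_g$, $g\in I_h$, that sum to one, vectors $a_g\to0$ in $\R^q$, and matrices $\Sigma_g$ and $\Sigma_h^0$ with a common positive definite limit. Suppose that the moments of order at most $2G$ of $\sum_{g\in I_h}w_g\mathrm N(a_g,\Sigma_g)$ and of $\mathrm N(0,\Sigma_h^0)$ differ by $O(\delta)$. Suppose also that $(\Sigma_g)_{g\in\cup_hI_h}$ and $(\Sigma_h^0)_h$ each obey a given structure. Then, for every $h$,
\[
V_h:=\sum_{g\in I_h}w_g\bigl(\|a_g\|^2+\|\Sigma_g-\Sigma_h^0\|^2\bigr)=O(\delta^{1/\kappa}).
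\]
Here, one may take $\kappa=G-G_0+1$ for any structure, $\kappa=\fl$ for any structure with equal volume, and $\kappa$ equal to the index in Table~\ref{tab:index} when the dimension requirement holds.
\end{Lem}

\begin{proof}
\emph{Any structure.} Fix $u\in\R^q$, and project both distributions on $u$. The ratio of their moment generating functions is
\[
\sum_{g\in I_h}w_g\exp\{t\,u'a_g+t^2u'(\Sigma_g-\Sigma_h^0)u/2\}.
\]
Its Taylor coefficients up to order $2G$ differ from those of the constant 1 by $O(\delta)$. Lemma~\ref{lem:uni} and Jensen's inequality give
\[
\sum_{g\in I_h}w_g\{(u'a_g)^2+|u'(\Sigma_g-\Sigma_h^0)u|\}=O(\delta^{1/m_h}).
\]
Let $u$ range over the coordinate vectors and their pairwise sums. Since $\Sigma_g-\Sigma_h^0\to0$, we obtain
\begin{equation}\label{eq:each}
V_h=O(\delta^{1/m_h}).
\end{equation}
By \eqref{eq:count}, this proves the claim for $\kappa=G-G_0+1$.

\emph{Equal volume.} Let $\lambda$ and $\lambda^0$ be the common fitted and true volumes. For $g\in I_h$, put
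\[
K_g=a_g'(\Sigma_h^0)^{-1}a_g+\tr\{(\Sigma_h^0)^{-1}\Sigma_g\}-q-\log|(\Sigma_h^0)^{-1}\Sigma_g|,
\]
which is twice the Kullback--Leibler divergence of $\mathrm N(a_g,\Sigma_g)$ from $\mathrm N(0,\Sigma_h^0)$. The eigenvalues of $(\Sigma_h^0)^{-1}\Sigma_g$ tend to one, and $x-1-\log x\sim(x-1)^2/2$ as $x\to1$. Hence $K_g$ lies between two positive constant multiples of $\|a_g\|^2+\|\Sigma_g-\Sigma_h^0\|^2$. The assumption on second moments reads
\begin{equation}\label{eq:second}
\sum_{g\in I_h}w_g(\Sigma_g+a_ga_g')=\Sigma_h^0+O(\delta).
\end{equation}
Multiplying by $(\Sigma_h^0)^{-1}$ and taking the trace gives
\begin{equation}\label{eq:volume}
\sum_{g\in I_h}w_gK_g=q\log(\lambda^0/\lambda)+O(\delta).
\end{equation}
The leading term on the right does not depend on $h$. Therefore
\begin{equation}\label{eq:transfer}
V_h=O(V_{h_*}+\delta)\quad\text{for every }h,
\end{equation}
and \eqref{eq:count} and \eqref{eq:each} prove the claim for $\kappa=\fl$.

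\emph{Proportional matrices.} Under EII, VII, VEI, and VEE, we can write $\Sigma_g=\lambda_g\Omega$ and $\Sigma_h^0=\lambda_h^0\Omega_0$, where $\Omega$ and $\Omega_0$ have unit determinant and a common limit. Define
\[
\omega=\min_{\|v\|=1}\frac{v'\Omega_0v}{v'\Omega v},\qquad E=\Omega_0-\omega\Omega.
\]
Neither depends on $h$.

Fix an $h$ with $m_h\le q$. There is a unit vector $u$, depending on the term of the sequence, for which $u'a_g$ is the same for all $g\in I_h$. By the first moments, this common value is $O(\delta)$. The second and fourth moments in the direction $u$ then give
\[
\sum_{g\in I_h}w_g(\lambda_gu'\Omega u)^j=(u'\Sigma_h^0u)^j+O(\delta),\qquad j=1,2.
\]
With $\bar\lambda_h=\sum_{g\in I_h}w_g\lambda_g$, it follows that
\begin{equation}\label{eq:var}
\sum_{g\in I_h}w_g(\lambda_g-\bar\lambda_h)^2=O(\delta).
\end{equation}

Put $A_h=\sum_{g\in I_h}w_ga_ga_g'$, so that \eqref{eq:second} becomes $\bar\lambda_h\Omega+A_h=\lambda_h^0\Omega_0+O(\delta)$. Evaluate this identity as a quadratic form. At a minimizer $v$ in the definition of $\omega$, the inequality $v'A_hv\ge0$ gives $\bar\lambda_h\le\lambda_h^0\omega+O(\delta)$. At $u$, the relation $u'A_hu=O(\delta^2)$ gives $\bar\lambda_h\ge\lambda_h^0\omega-O(\delta)$. Thus $A_h=\lambda_h^0E+O(\delta)$. Moreover,
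\[
\Sigma_g-\Sigma_h^0=(\lambda_g-\bar\lambda_h)\Omega-A_h+O(\delta),\qquad \|A_h\|\le\tr A_h\le V_h.
\]
Together with \eqref{eq:var} and $A_h\to0$, these relations yield
\begin{equation}\label{eq:prop}
V_h=O(\|E\|+\delta)\quad\text{and}\quad\|E\|=O(V_h+\delta)\qquad\text{whenever }m_h\le q.
\end{equation}

If $q>G-G_0$, then \eqref{eq:prop} holds for every $h$. This gives \eqref{eq:transfer}, and hence the claim for VEI and VEE. For VII we have $\Omega=\Omega_0=I$, so $E=0$ and $V_h=O(\delta)$. Finally, for EII with $q\ge\fl$, we apply \eqref{eq:prop} to $h_*$ with $E=0$. This gives $V_{h_*}=O(\delta)$, and \eqref{eq:transfer} holds because the volumes are equal.
\end{proof}

\subsection{Proof of part (a)}

Under (D), Lemma~\ref{lem:block} is available in both blocks with some $\kappa\le k$.

For the covariate block, take $w_g$ proportional to $\pi_g$ on each $I_h$, with $a_g=\mu_g-\mu_h^0$ and $\Sigma_g=\Sigma_{Xg}$. The moment assumption follows from Lemma~\ref{lem:loc} with functionals of the first kind.

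For the response block, fix $x_0\in\R^p$. Take $w_g$ proportional to $\pi_g\phi_p(x_0\mid\mu_g,\Sigma_{Xg})$ on each $I_h$, with $a_g=(B_g-B_h^0)'x_0^*$ and $\Sigma_g=\Sigma_{Yg}$. Now use Lemma~\ref{lem:loc} with functionals of the second kind. The case $\alpha=0$ shows that the normalizing constant is $\pi_h^0\phi_p(x_0\mid\mu_h^0,\Sigma_{Xh}^0)+O(\delta)$, which is bounded away from zero. The other cases then give the moment assumption.

In both blocks, $\pi_g\le Cw_g$. Let $x_0$ range over the origin and the $p$ coordinate vectors, so that the vectors $x_0^*$ form a basis of $\R^{1+p}$. Lemma~\ref{lem:block} then gives
\[
\sum_h\sum_{g\in I_h}\pi_g\|\psi_g-\psi_h^0\|^2=O(\delta^{1/k}).
\]
Couple as much of the weight of $I_h$ as possible with the $h$th true component. The remaining weight is $O(\delta)$ and costs at most one per unit. Thus $W(\vt,\vt_0)^2=O(\delta^{1/k})$, which contradicts \eqref{eq:contra}. The statements without (D) follow in the same way from the first two choices of $\kappa$ in Lemma~\ref{lem:block}. \qed

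\subsection{Proof of part (b)}\label{app:sharp}

The construction uses Gauss--Hermite quadrature, as in \citet{WY}, arranged so as to respect the constraints.

Suppose first that $k\ge2$. Let $\xi$ take $k$ values and have the same first $2k-1$ moments as $\mathrm N(0,1)$. To \emph{split} $\mathrm N(\mu,\Sigma)$ along a small vector $v$ is to replace it by the mixture of $\mathrm N(\mu+\xi v,\Sigma-vv')$. Put $\rho^2=v'\Sigma^{-1}v$, and choose affine coordinates in which $\mu=0$, $\Sigma=I$, and $v=(\rho,0,\dots,0)'$. By Mehler's formula, the ratio of the new density to the old one is
\[
\sum_{j\ge0}\frac{\rho^j}{j!}\,\EE\{\mathrm{He}_j(\xi)\}\,\mathrm{He}_j(z_1),
\]
where $\mathrm{He}_j$ are the Hermite polynomials. The series converges in Gaussian $L^2$ for $\rho<1$, and the terms with $1\le j<2k$ vanish. The $\chi^2$ divergence is therefore $\sum_{j\ge2k}\rho^{2j}\{\EE\,\mathrm{He}_j(\xi)\}^2/j!=O(\|v\|^{4k})$.

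Choose a block whose index is $k$. Split the Gaussian factor of that block, and copy the other factor to each piece. In the response block, this moves only the intercept and $\Sigma_Y$, so the divergence is the same at every $x$. The constraints on the other block are unaffected. Since $d_H^2$ is jointly convex and is at most the $\chi^2$ divergence, splits with $\|v\|$ of exact order $\epsilon$ give $d_H(f_{\vt_\epsilon},f_0)=O(\epsilon^{2k})$. It remains to choose the vectors.

\emph{VVI, VVE, and VVV.} Split only the first true component, along $\epsilon$ times the last column of its orientation matrix. The orientation is unchanged, and there are $G_0-1+k=G$ components.

\emph{VEV.} Again split only the first true component. By (S), its eigenvalues $\ell_1,\dots,\ell_q$ are distinct. In its eigenbasis, define $v$ by
\[
v_j^2=\frac{\prod_{i}\{\ell_j-(1-\epsilon^2)\ell_i\}}{\prod_{i\ne j}(\ell_j-\ell_i)}=\epsilon^2\ell_j\{1+O(\epsilon^2)\},
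\]
which is positive for small $\epsilon$. The characteristic polynomial of $\Sigma-vv'$ is
\[
\prod_i(t-\ell_i)+\sum_jv_j^2\prod_{i\ne j}(t-\ell_i).
\]
It equals $\prod_i\{t-(1-\epsilon^2)\ell_i\}$, because both polynomials are monic of degree $q$ and they agree at $\ell_1,\dots,\ell_q$. The shape is therefore unchanged.

\emph{Second and third rows of Table~\ref{tab:index}.} Split every true component. For component $h$, use $v=\epsilon\ell_{hq}^{1/2}\gamma_{hq}$, where $\ell_{hq}$ is the last diagonal entry of $\lambda_h^0\Delta_h^0$ and $\gamma_{hq}$ is the last column of $\Gamma_h^0$. This multiplies $\ell_{hq}$ by $1-\epsilon^2$. All volumes are thus multiplied by one number and all shapes by one diagonal matrix, while the orientations are unchanged. The structure is preserved, and there are $kG_0\le G$ components.

If $k=1$, replace the first true component by two copies of half the weight, with covariate means $\mu_1^0\pm\epsilon v$ for a fixed $v\ne0$. No covariance matrix changes. The $\chi^2$ divergence for this component is $\cosh\{\epsilon^2v'(\Sigma_{X1}^0)^{-1}v\}-1=O(\epsilon^4)$.

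In each case, copies of weight zero are added if there are fewer than $G$ components. The parameter $\vt_\epsilon$ has at least $G_0+1$ components whose weights are bounded below and whose mutual distances are at least $c_1\epsilon$. For any $\tilde\vt$ with $G_0$ components, one of these is at distance at least $c_1\epsilon/2$ from every component of $\tilde\vt$. Hence $W(\vt_\epsilon,\tilde\vt)\ge c\epsilon$. The last assertion of the theorem follows from \eqref{eq:D}. \qed

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

\paragraph{The common volume.} In an equal-volume model, the joint covariance matrices have a common determinant $|S_g|=|\Sigma_{Xg}||\Sigma_{Yg}|$, which we write as $e^{-2t}$. The smallest eigenvalue of $S_g$ is at most $e^{-2t/r}$. There is therefore a hyperplane $H_g$ such that
\begin{equation}\label{eq:slab}
\log f_g(z)\le t-\tfrac12e^{2t/r}\operatorname{dist}(z,H_g)^2\qquad\text{for all }z\in\R^r.
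\end{equation}
Almost surely, no $r+1$ observations lie on a hyperplane. Hence, for some $\beta>0$ depending on the sample, every slab of half-width $\beta$ contains at most $r$ observations. If $N>Gr$, some observation is at distance at least $\beta$ from all the $H_g$. Then $l(\vt)\le Nt-\beta^2e^{2t/r}/2$, which is bounded above in $t$. This proves (a).

The projections of $f_0$ on unit vectors have uniformly bounded densities, and slabs form a Glivenko--Cantelli class. There is thus a constant $\beta>0$ such that, almost surely for large $N$, every slab of half-width $\beta$ contains at most $N/(2G)$ observations. By \eqref{eq:slab}, $l(\vt)/N\le t-\beta^2e^{2t/r}/4$ for all $\vt\in\Theta_G$. Since $l(\vt_0)/N$ has a finite constant limit, the inequality $l(\vt)\ge l(\vt_0)-1$ forces $t$ to be at most a constant.

In (b), we may therefore assume that $\sup_zf_\vt(z)$ is at most a constant. In (c), this follows directly from the bound on the volumes. The rest of the proof is common to both.

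\paragraph{The density.} Write $P$ for the law with density $f_0$, and $\Lambda=\log N$. The sets $\{f_\vt>af_0\}$ and $\{f_\vt<af_0\}$, indexed by $\vt$ and $a\in\R$, form a definable family in the real exponential field. This structure is o-minimal \citep{Wil}, so the family has finite Vapnik--Chervonenkis dimension \citep{Las}. The relative deviation inequalities for such classes \citep[Theorem~5.1]{BBL} and the Borel--Cantelli lemma show that, almost surely for large $N$, all these sets $A$ satisfy
\begin{equation}\label{eq:vc}
|P_N(A)-P(A)|\le C\bigl\{\sqrt{P(A)\Lambda/N}+\Lambda/N\bigr\}.
\end{equation}
By the Gaussian tails, we may also assume that $-\log f_0(Z_i)\le C\Lambda$ for all $i\le N$.

As in \citet{vdG}, put $\bar f=(f_\vt+f_0)/2$, $U=\log(\bar f/f_0)$, and $H=d_H(\bar f,f_0)<1$. Concavity of the logarithm gives $P_NU\ge-1/(2N)$, and $\log x\le2(\sqrt x-1)$ gives $PU\le-H^2$. Moreover, $U\ge-\log2$ everywhere and $U\le C\Lambda$ on the sample. Hence
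\[
H^2-\frac1{2N}\le(P_N-P)U\le\int_0^{C\Lambda}(P_N-P)(U>s)\,ds+\int_0^{\log2}(P-P_N)(U<-s)\,ds.
\]
Because $P(e^{U/2}-1)^2=H^2$, Markov's inequality gives
\[
P(U>s)^{1/2}\le\min\Bigl\{1,\frac{H}{e^{s/2}-1}\Bigr\},\qquad P(U<-s)^{1/2}\le\min\Bigl\{1,\frac{H}{1-e^{-s/2}}\Bigr\}.
\]
The integrals of these bounds over the respective ranges are at most $CH\log(e/H)$. By \eqref{eq:vc},
\[
H^2\le C\bigl\{H\log(e/H)\sqrt{\Lambda/N}+\Lambda^2/N\bigr\}.
\]
For large $N$, either $H\le N^{-1/2}$ or $\log(e/H)\le\Lambda$. In both cases, $H^2\le C\Lambda^3/N$. Finally, $D(f_\vt,f_0)\le2\|\bar f-f_0\|_1\le4H$ by \eqref{eq:D}, and Theorem~\ref{thm:main}(a) gives (b) and (c). \qed

\section{Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:test}}\label{app:opt}

Both lower bounds use the fact that the total variation distance between the laws of $N$ observations from $f$ and from $\tilde f$ is at most $\sqrt N\,d_H(f,\tilde f)$.

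\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By the definition of $\tilde\vt_N$, we have $D(f_{\tilde\vt_N},f_0)\le2D(P_N,f_0)+1/N$. For $\vt\in\mathcal N_N$, \eqref{eq:D} gives $D(f_\vt,f_0)\le2N^{-1/2}$ and $\EE_\vt D(P_N,f_0)\le3N^{-1/2}$. Apply \eqref{eq:main} to both terms on the right of $W(\tilde\vt_N,\vt)\le W(\tilde\vt_N,\vt_0)+W(\vt,\vt_0)$. Jensen's inequality then gives the upper bound.

For the lower bound, take $\vt_\epsilon$ from Theorem~\ref{thm:main}(b) with $\epsilon=c_1N^{-1/(4k)}$, where $c_1$ is so small that $\sqrt N\,d_H(f_{\vt_\epsilon},f_0)\le1/2$. Both $\vt_0$ and $\vt_\epsilon$ belong to $\mathcal N_N$. Integrate the triangle inequality against the minimum of the two sample densities, which has mass at least $1/2$. This yields
\[
\EE_{\vt_0}W(\hat\vt,\vt_0)+\EE_{\vt_\epsilon}W(\hat\vt,\vt_\epsilon)\ge W(\vt_0,\vt_\epsilon)/2\ge c\epsilon/2.\qedhere
\]
\end{proof}

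\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $C$ be the constant in \eqref{eq:main}, and reject when $\inf_{\vt_0\in\cK}D(P_N,f_{\vt_0})>\epsilon^{2k}/(2C)$. Under either hypothesis, an error implies $D(P_N,f_\vt)\ge\epsilon^{2k}/(2C)$. By \eqref{eq:D}, this has probability at most $4C^2/(N\epsilon^{4k})$, which gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:main}(b) at a point $\vt_0\in\cK$ satisfying (S). The parameter $\vt_{\epsilon/c}$ is at distance at least $\epsilon$ from every $G_0$-component CWM, and its density is within $O(\epsilon^{2k})$ of $f_0$ in Hellinger distance. A test with both error probabilities at most $1/4$ requires total variation distance at least $1/2$. Hence $N\epsilon^{4k}$ is bounded below.
\end{proof}

\end{document}
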